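\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{Inherent Robustness of Economic MPC to Gaussian Sensor Noise,\\
Uniformly in the Sample Time,\\
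for Input-Affine Systems with Strongly Convex Input Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Economic model predictive control (MPC) often produces a discontinuous control
law, and the measurement error that it tolerates in the worst case can vanish
with the sample time. We prove that white Gaussian measurement noise behaves
differently. We consider smooth input-affine systems on a compact invariant
set, semiconcave costs that are strongly convex in the input, a bounded
prediction time, convex input constraints, and no hard state or terminal
constraints. Suppose the usual nominal cost decrease holds. Then, from almost
every initial state, noise of size $\sigma$ and a fixed disturbance sequence of
size $\delta$ almost surely raise the average cost above the steady-state
baseline by at most $C\sqrt{\sigma+\delta}$. The constant $C$ is independent of
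the sample time, and no dissipativity, filter, or hysteresis is required. The
result follows from a finite-time bound whose exponent $1/2$ in $\sigma$ is
optimal over this class of problems. Examples show that such a bound can fail
for worst-case errors, and for Gaussian noise if the cost is affine in the
input.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) is called inherently robust if a design that
ignores uncertainty nonetheless tolerates a small amount of it. This property
is well understood for setpoint tracking \citep{yu2014,allan2017}, and bounds
that are uniform in the horizon are now available for quadratic costs
\citep{moldenhauer2026}. For economic MPC, the basic nominal guarantee is that
the average cost does not exceed the cost of a reference steady state
\citep{angeli2012,amrit2011}. \citet{mcallister2024} proved that this guarantee
degrades continuously under small disturbances, without assuming dissipativity.

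That result concerns one fixed discrete-time model. A physical controller has a
sample time $h$ and acts on a measured state, and the two interact. A process
disturbance of size $\delta$ moves the state by $O(h\delta)$ per sample. A
measurement error of size $\sigma$ moves the initial condition of the optimal
control problem by $\sigma$ at every sample, however small $h$ is. The standard
argument therefore bounds the loss in average cost by a multiple of
$\delta+\sigma/h$. It gives no information once the noise is comparable to the
distance that the state travels in one sample.

The factor $1/h$ reflects a real obstruction. Nonconvex optimal control
problems typically have discontinuous feedback laws, and small measurement
errors can hold the state at a discontinuity \citep{hermes1967}.
\citet{ledyaev1999} showed that stabilization by static feedback is robust to
such errors under arbitrarily fast sampling exactly when a smooth control
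Lyapunov function exists. Without one, the known guarantees for
sample-and-hold feedback require errors that are small relative to the sample
time \citep{sontag1999,clarke2000}. \citet{tuna2007} identified the same
difficulty in MPC and removed it by adding memory to the controller. Economic
MPC is particularly exposed, because its costs are often nonconvex and, without
dissipativity, nothing prevents the state from returning to a discontinuity
indefinitely.

These negative results use errors that are chosen against the controller,
whereas sensor noise is usually modeled as random. The effect of Gaussian noise
on economic MPC has been assessed by sensitivity analysis \citep{liu2022}. We
are not aware, however, of a guarantee for a discontinuous MPC law under random
measurement noise that remains informative as $h\to0$. Randomness alone does
not provide one. Under fast sampling the plant responds to the control law
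averaged over the noise, and this averaged law can have stable equilibria that
the nominal controller would leave immediately.

\medskip\noindent\textbf{Contribution:}
We show that nominal economic MPC, applied directly to a noisy measurement of
the full state, is inherently robust to white Gaussian noise uniformly in the
sample time (Theorem~\ref{thm:robust}). We require smooth input-affine
dynamics, semiconcave costs that are strongly convex in the input, a bounded
prediction time, convex input constraints only, and the nominal cost decrease.
While the state remains in a given compact set, the loss is
$O(\sqrt{\sigma+\delta})$. This holds with exponentially high probability over
finite times if the initial state has a bounded density, and almost surely in
the long run from almost every initial state. The disturbance sequence is
arbitrary but fixed in advance. The reason for this robustness is that an
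optimal control law expands volume at its discontinuities. The loss caused by
noise is controlled by this expansion, and volume cannot expand forever in a
bounded set. We then give terminal costs that meet the assumptions. Finally, we
prove that the exponent $1/2$ is optimal in the finite-time bound for this
class, and that the bound can fail for worst-case errors, for a prescribed
initial state, or without strong convexity (Theorem~\ref{thm:limits}).

Several ideas in the proof have precedents. \citet{rifford2002} used
semiconcavity to construct feedback laws with repulsive discontinuities, and
\citet{rantzer2001} used volume arguments to obtain convergence from almost
every initial state. Lemma~\ref{lem:expand}(a) follows the Jacobian argument for
displacement interpolation in \citet{mccann1997}. One case of the main proof
uses a forward and backward decomposition in the spirit of \citet{lyons1988}.

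\medskip\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm and the induced norms, $\bbB$ for the
closed unit ball, $|y|_{\bbX}$ for the distance from $y$ to $\bbX$, and $A'$
for a transpose. For a sequence $\bfw$, let $\norm{\bfw}:=\sup_k|w(k)|$. The
standard normal density on $\bbR^n$ is $g$. ``Almost every'' refers to Lebesgue
measure, denoted $\vol$. Unless stated otherwise, $C$ and $c$ are positive
constants that may change from line to line and depend only on the dimensions
and on the number $L$ in the assumptions.

\section{Problem formulation and preliminaries}

For a sample time $h\in(0,1]$, we write the plant and its measurement as
\begin{equation*}
  x^+=x+hf(x,u,w),\qquad y=x+e,
\end{equation*}
with state $x\in\bbR^n$, input $u\in\bbU\subset\bbR^m$, disturbance
$w\in\bbW\subseteq\bbR^q$, and measurement error $e\in\bbR^n$. We assume
$0\in\bbW$ and define the nominal model $F(x,u):=x+hf(x,u,0)$. Let
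$\hat\phi(k;y,\bfu)$ be the state of this model after $k$ steps from $y$ under
the inputs $\bfu$. Given a cost rate $\ell$ and a terminal cost $V_f$, define
\begin{equation*}
  V_j^0(y):=\min_{\bfu\in\bbU^j}\
  \sum_{k=0}^{j-1}h\,\ell(\hat\phi(k;y,\bfu),u(k))+V_f(\hat\phi(j;y,\bfu)).
\end{equation*}
The controller uses a horizon $N\geq1$, and we write $V^0:=V^0_N$. The control
law $\kappa(y)$ is the first input of an optimal sequence. Ties may be broken
by any Borel measurable rule. The closed-loop system is
\begin{equation}\label{eq:cl}
  x(k+1)=x(k)+hf(x(k),u(k),w(k)),\qquad u(k)=\kappa(x(k)+e(k)).
\end{equation}
A set $\bbX\subset\bbR^n$ describes the operating region. It is not imposed in
the optimization. We also impose no terminal constraint, since Gaussian
measurements eventually leave any bounded feasible set.
Section~\ref{s:design} replaces this constraint with a penalty.

\begin{defn}[Semiconcave]
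A function $W:\bbR^n\to\bbR$ is $b$-semiconcave if $W(x)-\frac b2|x|^2$ is
concave. Equivalently, at each $x$ there is a supergradient $p$ such that
$W(z)\leq W(x)+p'(z-x)+\frac b2|z-x|^2$ for all $z$.
\end{defn}

Functions with bounded second derivatives are semiconcave, and a pointwise
minimum of $b$-semiconcave functions is $b$-semiconcave
\citep{cannarsa2004}. We use three further standard facts. If $H$ is convex
and $\nabla H$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:coco}
  (p_1-p_2)'(\nabla H(p_1)-\nabla H(p_2))\geq
  \Lambda^{-1}|\nabla H(p_1)-\nabla H(p_2)|^2 .
\end{equation}
If $z$ has density $g$, then for $\Lambda$-Lipschitz $a$ and for bounded smooth
$a$, respectively,
\begin{gather}
  \bbE\exp\big(\lambda(a(z)-\bbE a(z))\big)\leq\exp(\lambda^2\Lambda^2/2)
  \quad\forall\lambda\in\bbR,\label{eq:conc}\\
  \bbE|a(z)-\bbE a(z)|\leq\sqrt{\pi/2}\;\bbE|\nabla a(z)|;\label{eq:poincare}
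\end{gather}
see \citet{ledoux2001} and \citet{pisier1986}.

\section{Main technical results}

All problem data may depend on $h$. Our estimates depend on them only through
the dimensions and a single number $L\geq1$.

\begin{assum}[Regularity]\label{as:reg}\
\begin{enumerate}
\item The set $\bbU\subseteq L\bbB$ is compact and convex, the set
$\bbX\subseteq L\bbB$ is compact with positive volume, and $Nh\leq L$. The pair
$(x_s,u_s)\in\bbX\times\bbU$ is a steady state of $F$, with cost
$\ell_s:=\ell(x_s,u_s)$.
\item The function $f$ is twice continuously differentiable in $(x,u)$. On
$\bbR^n\times\bbU\times\bbW$, it and these derivatives are bounded by $L$, and
\begin{equation*}
  |f(x,u,w)-f(x,u,0)|\leq L|w|,\qquad |\partial_u^2f(x,u,0)|\leq Lh .
\end{equation*}
\item We have $\ell(x,u)=\ell_0(x)+\ell_1(x,u)$. The functions $\ell_0$ and
$V_f$ are $L$-Lipschitz and $L$-semiconcave. The function $\ell_1$ is twice
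continuously differentiable, with first and second derivatives bounded by $L$
on $\bbR^n\times\bbU$.
\end{enumerate}
\end{assum}

\begin{rem}[Input-affine systems]
The bound on $\partial_u^2f$ expresses that the underlying continuous-time
system is affine in the input. For such a system with smooth vector fields that
are cut off far from $\bbX$, the exact zero-order-hold model and the Euler
model both satisfy the second item with $L$ independent of $h$. State
constraints can be softened with smooth penalties. The exact penalty
$\max\{\cdot,0\}$ is excluded because it is not semiconcave.
\end{rem}

\begin{lem}[Regularity of the optimal cost]\label{lem:reg}
If Assumption~\ref{as:reg} holds, then $V_j^0$ is $C$-Lipschitz and
$C$-semiconcave for all $0\leq j\leq N$.
\end{lem}

\begin{proof}
Suppose $V_j^0$ is $a_j$-Lipschitz and $b_j$-semiconcave. The map $F(\cdot,u)$
is $(1+hL)$-Lipschitz and its second derivative is bounded by $hL$. Since
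$V^0_{j+1}(x)=\min_{u\in\bbU}\{h\ell(x,u)+V_j^0(F(x,u))\}$, we can take
\begin{equation*}
  a_{j+1}=(1+hL)a_j+2hL,\qquad b_{j+1}=(1+hL)^2b_j+hLa_j+2hL .
\end{equation*}
With $a_0=b_0=L$ and $jh\leq L$, both sequences are bounded by $C$.
\end{proof}

\subsection{Nominal performance guarantees}

We start from the cost decrease that underlies the nominal theory. The last
term below relaxes it for measurements outside $\bbX$.

\begin{assum}[Nominal cost decrease]\label{as:dec}
For all $y\in\bbR^n$,
\begin{equation}\label{eq:dec}
  V^0(F(y,\kappa(y)))\leq V^0(y)-h\big(\ell(y,\kappa(y))-\ell_s\big)
  +hL|y|_{\bbX}.
\end{equation}
\end{assum}

This assumption is obtained from the terminal cost in Section~\ref{s:design}.
It does not require $(x_s,u_s)$ to be optimal or the closed loop to approach
it. The argument of \citet{mcallister2024}, with the dependence on $h$ made
explicit, gives the following bound.

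\begin{prop}[Worst-case performance]\label{prop:worst}
Let Assumptions~\ref{as:reg} and~\ref{as:dec} hold. For $x\in\bbX$,
$e\in\bbR^n$, $w\in\bbW$, $u=\kappa(x+e)$, and $x^+=x+hf(x,u,w)$,
\begin{equation}\label{eq:path}
  V^0(x^++e)\leq V^0(x+e)-h\big(\ell(x,u)-\ell_s\big)+Ch(|e|+|w|).
\end{equation}
Every solution of \eqref{eq:cl} that remains in $\bbX$ therefore satisfies
\begin{equation*}
  \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))
  \leq\ell_s+C\big(\norm{\bfw}+\norm{\bfe}/h\big).
\end{equation*}
\end{prop}

\begin{proof}
Apply \eqref{eq:dec} at $y=x+e$. We have $|y|_{\bbX}\leq|e|$,
$|\ell(y,u)-\ell(x,u)|\leq2L|e|$, and $|F(y,u)-(x^++e)|\leq hL(|e|+|w|)$.
Lemma~\ref{lem:reg} then gives \eqref{eq:path}. Removing $e$ from both
arguments of $V^0$ costs at most $C|e|$. Sum over $k$ and divide by $Th$.
\end{proof}

\subsection{Inherent robustness}

One more assumption allows us to remove the factor $1/h$ for random errors.

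\begin{assum}[Strongly convex input cost]\label{as:convex}
We have $\nabla_u^2\ell_1(x,u)\succeq L^{-1}I$ on $\bbR^n\times\bbU$.
\end{assum}

If the economic cost is affine in $u$, then adding $\rho|u-u_s|^2$ with
\emph{any} $\rho>0$ satisfies Assumption~\ref{as:convex} for a suitable $L$.
The weight need not be large enough to make the system dissipative, the optimal
control problem convex, or $\kappa$ continuous. Our main result is as follows.

\begin{thm}[Inherent robustness at every sample time]\label{thm:robust}
Let Assumptions~\ref{as:reg}--\ref{as:convex} hold. Let $e(0),e(1),\dots$ be
independent with distribution $\mathcal N(0,\sigma^2I)$, where
$\sigma\in(0,1]$. Fix any disturbance sequence with
$\delta:=\norm{\bfw}\leq1$. There is a constant $C$, depending only on $L$ and
the dimensions, for which the following statements hold.
\begin{enumerate}
\item[(a)] Let $x(0)\in\bbX$ be independent of $\bfe$ with a density bounded by
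$M/\vol(\bbX)$. For each $T\geq1$ and $r\geq0$, outside an event of probability
at most $3M\exp(-r)$, either $x(k)\notin\bbX$ for some $k\leq T$ or
\begin{equation}\label{eq:finite}
  \sum_{k=0}^{T-1}h\big(\ell(x(k),u(k))-\ell_s\big)\leq
  V^0(x(0))-V^0(x(T))+C\sqrt{\sigma+\delta}\,(1+Th+r).
\end{equation}
\item[(b)] Suppose that $x+hf(x,u,w)\in\bbX$ for all
$(x,u,w)\in\bbX\times\bbU\times\bbW$. Then for almost every $x(0)\in\bbX$, with
probability one,
\begin{equation}\label{eq:average}
  \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\ell(x(k),u(k))
  \leq\ell_s+C\sqrt{\sigma+\delta}.
\end{equation}
\end{enumerate}
\end{thm}

Since $Th$ is physical time, neither bound deteriorates as $h\to0$. No relation
between $h$ and $\sigma$ is imposed, and nothing is assumed about the geometry
of the discontinuities of $\kappa$. By conditioning, $\bfw$ may also be random,
provided that it is independent of $(x(0),\bfe)$ and bounded by $\delta$. A
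linear change of coordinates covers any noise covariance $\sigma^2\Sigma$ with
fixed $\Sigma\succ0$.

\begin{rem}[Other baselines and tracking MPC]
The proof uses $\ell_s$ only through \eqref{eq:dec}. If this inequality holds
with a smaller constant, such as the average cost of a dynamic regime, then so
does the theorem. If instead $\ell(x,u)-\ell_s\geq\alpha(|x-x_s|)$ with
$\alpha$ increasing and positive away from zero, then \eqref{eq:finite} bounds
the time spent outside any ball around $x_s$. Thus the theorem also applies to
discontinuous tracking controllers.
\end{rem}

We prove the theorem with two lemmas. The first shows that, at the scale of the
noise, the closed-loop velocity is nearly a composition of two gradients of
convex functions.

\begin{lem}[Local form of the control law]\label{lem:local}
Let Assumptions~\ref{as:reg} and~\ref{as:convex} hold, and fix
$\bar x\in\bbR^n$ and $\sigma\in(0,1]$. There are convex functions
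$H,\varphi:\bbR^n\to\bbR$ such that $\nabla H$ is bounded by $C$ and
$C$-Lipschitz, $|\nabla\varphi(z)|\leq C(1+|z|)$ almost everywhere, and
\begin{equation}\label{eq:local}
  \big|f(x,\kappa(\bar x+\sigma z),w)-\nabla H(\nabla\varphi(z))\big|
  \leq C(\sigma|z|+h+|w|)
\end{equation}
for almost every $z$, all $x\in\bar x+Lh\bbB$, and all $w\in\bbW$.
\end{lem}

\begin{proof}
Let $B:=\partial_uf(\bar x,u_s,0)$ and
$\bar f(u):=f(\bar x,u_s,0)+B(u-u_s)$. Define
\begin{equation*}
  H(p):=\max_{u\in\bbU}\{p'\bar f(u)-\ell_1(\bar x,u)\},\qquad
  \varphi(z):=-\frac1\sigma V^0(\bar x+\sigma z)+\frac{b\sigma}2|z|^2,
\end{equation*}
where $b$ is the semiconcavity constant in Lemma~\ref{lem:reg}. Both functions
are convex. By Assumption~\ref{as:convex}, the maximizer $\psi(p)$ is unique
and $C$-Lipschitz in $p$, and $\nabla H(p)=\bar f(\psi(p))$. With
$y=\bar x+\sigma z$, we have $\nabla\varphi(z)=-\nabla V^0(y)+b\sigma z$
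wherever $V^0$ is differentiable, which is almost everywhere. This gives the
stated bounds on the gradients.

Fix such a point $y$ and set $u:=\kappa(y)$. Let $p$ be a supergradient of
$V^0_{N-1}$ at $F(y,u)$, so that $|p|\leq C$. For all $\tilde y\in\bbR^n$ and
$\tilde u\in\bbU$, with $d:=F(\tilde y,\tilde u)-F(y,u)$, dynamic programming
gives
\begin{equation}\label{eq:upper}
  V^0(\tilde y)-V^0(y)\leq h\ell(\tilde y,\tilde u)-h\ell(y,u)
  +p'd+\tfrac b2|d|^2 .
\end{equation}
Taking $\tilde u=u$ and $\tilde y\to y$ shows that $|\nabla V^0(y)-p|\leq Ch$.
Taking $\tilde y=y$ shows that $u$ minimizes the right-hand side of
\eqref{eq:upper} over $\bbU$. Hence
\begin{equation*}
  \big(\nabla_u\ell_1(y,u)+\partial_uf(y,u,0)'p\big)'(\tilde u-u)\geq0
  \qquad\forall\tilde u\in\bbU .
\end{equation*}
The vector in parentheses differs from
$G(u):=\nabla_u\ell_1(\bar x,u)-B'\nabla\varphi(z)$ by at most
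$C(\sigma|z|+h)$. The point $u^*:=\psi(\nabla\varphi(z))$ satisfies
$G(u^*)'(u-u^*)\geq0$. Choosing $\tilde u=u^*$ and adding the two inequalities
gives
\begin{equation*}
  L^{-1}|u-u^*|^2\leq(G(u)-G(u^*))'(u-u^*)\leq C(\sigma|z|+h)|u-u^*| .
\end{equation*}
Finally, $|f(x,u,w)-\bar f(u)|\leq C(h+|w|)$ for $x\in\bar x+Lh\bbB$ by
Assumption~\ref{as:reg}, and \eqref{eq:local} follows.
\end{proof}

The second lemma shows that a step along such a field never compresses volume,
and that it expands volume by a definite amount unless the field is nearly
constant. Let $\omega(z):=\exp(-|z|^2/3)$.

\begin{lem}[Volume expansion]\label{lem:expand}
Let $H,\varphi:\bbR^n\to\bbR$ be convex. Suppose that $\nabla H$ is bounded by
$\Lambda$ and $\Lambda$-Lipschitz, and that
$|\nabla\varphi(z)|\leq\Lambda(1+|z|)$ almost everywhere. Define
\begin{equation*}
  v:=\nabla H\circ\nabla\varphi,\qquad
  \bar v:=\frac{\int v\,\omega\,dz}{\int\omega\,dz},\qquad
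  S:=\int|v-\bar v|\,\omega\,dz .
\end{equation*}
\begin{enumerate}
\item[(a)] For all $t>0$ and all continuous $\Gamma\geq0$,
$\int\Gamma(z+tv(z))\,dz\leq\int\Gamma(z)\,dz$.
\item[(b)] For all $t\in(0,1]$, $\int g(z+tv(z))\,dz\leq1-ctS^2$, where $c>0$
depends only on $n$ and $\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Constants in this proof depend only on $n$ and $\Lambda$. Mollifying $H$ and
$\varphi$ preserves the hypotheses, with $2\Lambda$ in place of $\Lambda$, and
produces uniformly bounded fields that converge to $v$ almost everywhere. By
Fatou's lemma and dominated convergence, we may therefore assume that $H$ and
$\varphi$ are smooth.

The map $z\mapsto z+tv(z)$ is injective. Indeed, suppose that
$z_1+tv(z_1)=z_2+tv(z_2)$ and let $p_i:=\nabla\varphi(z_i)$. Then
\begin{equation*}
  (p_1-p_2)'(z_1-z_2)+t(p_1-p_2)'(v(z_1)-v(z_2))=0 .
\end{equation*}
Both terms are nonnegative, so both vanish. By \eqref{eq:coco},
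$v(z_1)=v(z_2)$, and thus $z_1=z_2$.

The Jacobian of $v$ is $PQ$, where $P:=\nabla^2H(\nabla\varphi)$ and
$Q:=\nabla^2\varphi$ are positive semidefinite. The eigenvalues of $PQ$ are
those of $P^{1/2}QP^{1/2}$ and hence are nonnegative. It follows that
$\det(I+tPQ)\geq1+t\tr(PQ)$. A change of variables now gives
\begin{equation}\label{eq:area}
  \int\Gamma(z+tv)\big(1+t\tr(PQ)\big)\,dz\leq\int\Gamma\,dz,
\end{equation}
which proves (a).

For (b), we use $Q^2\preceq\tr(Q)Q$ and $P^2\preceq CP$ to obtain
\begin{equation*}
  |PQ|^2\leq\tr(PQ^2P)\leq C\tr(Q)\tr(PQ).
\end{equation*}
The weight $\omega$ is proportional to a Gaussian density. We apply
\eqref{eq:poincare} to each component of $v$ and then use the Cauchy--Schwarz
inequality:
\begin{equation}\label{eq:cs}
  S^2\leq C\Big(\int|PQ|\,\omega\,dz\Big)^2
  \leq C\int\tr(PQ)\,g(z+tv)\,dz\ \int\tr(Q)\,\frac{\omega^2}{g(z+tv)}\,dz .
\end{equation}
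Since $|tv|\leq C$, we have $\omega(z)^2/g(z+tv)\leq C\exp(-|z|^2/8)$.
Integration by parts gives
\begin{equation*}
  \int\tr(Q)\exp(-|z|^2/8)\,dz
  =\tfrac14\int z'\nabla\varphi(z)\exp(-|z|^2/8)\,dz\leq C .
\end{equation*}
Thus \eqref{eq:cs} implies $\int\tr(PQ)g(z+tv)\,dz\geq cS^2$. Substitute this
into \eqref{eq:area} with $\Gamma=g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Set $\eps:=\sqrt{\sigma+\delta}$ and $t:=h/\sigma$.

\smallskip\noindent\emph{Step 1: isolating the effect of the noise.}
For $e\sim\mathcal N(0,\sigma^2I)$, let $\bar V(x):=\bbE V^0(x+e)$ and define
\begin{equation*}
  R(x,e):=\bar V(x)-V^0(x+e),\qquad
  D_k:=R(x(k+1),e(k))-R(x(k),e(k)).
\end{equation*}
By Lemma~\ref{lem:reg}, $R$ is $C$-Lipschitz, $|R(x,e)|\leq C(\sigma+|e|)$, and
$|\bar V-V^0|\leq C\sigma$. Moreover, $\bbE R(x,e)=0$ for each \emph{fixed}
$x$. If the state remains in $\bbX$ up to time $T$, summing \eqref{eq:path}
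gives
\begin{multline}\label{eq:sum}
  \sum_{k=0}^{T-1}h\big(\ell(x(k),u(k))-\ell_s\big)\leq
  V^0(x(0))-V^0(x(T))\\
  +C\sigma+Ch\sum_{k=0}^{T-1}(|e(k)|+\delta)+\sum_{k=0}^{T-1}D_k .
\end{multline}
Since $\bbE\exp(|e|/\sigma)\leq C$, Markov's inequality shows that
\begin{equation}\label{eq:noise}
  \sum_{k=0}^{T-1}|e(k)|\leq\sigma(CT+r)
\end{equation}
outside an event of probability at most $\exp(-r)$. To prove (a), it remains to
show that
\begin{equation}\label{eq:goal}
  \sum_{k=0}^{T-1}D_k\leq C\eps(Th+r)
\end{equation}
whenever $x(T)\in\bbX$ and \eqref{eq:noise} holds, outside a further event of
probability at most $(M+1)\exp(-r)$. This suffices because $M\geq1$.

Let $c_0\in(0,1/(2L)]$ be a small constant, to be fixed in Step 4. If
$\eps>c_0$, then \eqref{eq:goal} follows from $|D_k|\leq Ch$. If $t\eps>c_0$,
then $\sigma<h\eps/c_0$, and \eqref{eq:goal} follows from
$|D_k|\leq C(\sigma+|e(k)|)$ and \eqref{eq:noise}. We may therefore assume that
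$\eps\leq c_0$ and $t\eps\leq c_0$. In particular,
$h=t\sigma\leq t\eps^2\leq1/(2L)$.

\smallskip\noindent\emph{Step 2: propagating a weighted density.}
For fixed $u$ and $w$, the map $x\mapsto x+hf(x,u,w)$ is a diffeomorphism of
$\bbR^n$ with Jacobian determinant at least $\exp(-Ch)$. Fix a time $k$ and a
successor state $\bar x$. Each measurement $y=\bar x+\sigma z$ then determines
a unique predecessor $x$ through $\bar x=x+hf(x,\kappa(y),w(k))$. Writing
$\hat v(z):=f(x,\kappa(y),w(k))$, we have
\begin{equation}\label{eq:back}
  x=\bar x-h\hat v(z),\qquad e=y-x=\sigma(z+t\hat v(z)).
\end{equation}
Let $v=\nabla H\circ\nabla\varphi$ be the field from Lemma~\ref{lem:local} at
$\bar x$. Both $v$ and $\hat v$ are bounded by $C$, and almost everywhere
\begin{equation}\label{eq:vhat}
  |\hat v(z)-v(z)|\leq C(\sigma|z|+h+\delta).
\end{equation}

Let $Z_k(x,e)\geq0$ be measurable weights. Suppose that, with $(x,e)$ given by
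\eqref{eq:back},
\begin{equation}\label{eq:I}
  I:=\int g(z+t\hat v(z))\,Z_k(x,e)\,dz\leq\exp(\eta)
  \qquad\text{for all $k$ and $\bar x$.}
\end{equation}
We claim that
\begin{equation}\label{eq:moment}
  \bbE\Big[\mathbf 1_{\{x(T)\in\bbX\}}\prod_{k=0}^{T-1}Z_k(x(k),e(k))\Big]
  \leq M\exp\big((\eta+Ch)T\big).
\end{equation}
To see this, let $\mu_k$ be the law of $x(k)$ weighted by
$\prod_{j<k}Z_j(x(j),e(j))$, and suppose it has a density $m_k$. The error
$e(k)$ is independent of the past. Thus, for a Borel set $A$,
\begin{equation*}
  \mu_{k+1}(A)=\iint\mathbf 1_A\big(x+hf(x,\kappa(y),w(k))\big)\,
  m_k(x)\,Z_k(x,y-x)\,\sigma^{-n}g\Big(\frac{y-x}\sigma\Big)\,dx\,dy .
\end{equation*}
For each fixed $y$, change variables from $x$ to $\bar x$. This step needs no
regularity of $\kappa$ beyond measurability. Then exchange the integrals and
substitute $y=\bar x+\sigma z$. We find that $\mu_{k+1}$ has a density bounded
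by $\exp(\eta+Ch)\sup m_k$. Induction from $\sup m_0\leq M/\vol(\bbX)$ and
integration over $\bbX$ give \eqref{eq:moment}.

\smallskip\noindent\emph{Step 3: the case $t\leq1$.}
Let $\theta:=\eps/\sigma$ and $Z_k:=\exp(\theta D_k)$, which is a function of
$(x(k),e(k))$. In the variables \eqref{eq:back}, $D_k=D(z,\hat v(z))$, where
\begin{equation*}
  D(z,b):=\bar V(\bar x)-\bar V(\bar x-hb)
  +V^0(\bar x+\sigma z)-V^0(\bar x+\sigma z+hb),\qquad b\in\bbR^n .
\end{equation*}
Because $\theta h=t\eps$, the function $\theta D(z,\cdot)$ is
$Ct\eps$-Lipschitz and vanishes at zero. Define
\begin{equation*}
  Y(z,b):=g(z+tb)\big(\exp(\theta D(z,b))-1\big),
\end{equation*}
so that $I=\int g(z+t\hat v)\,dz+\int Y(z,\hat v)\,dz$. On the ball $|b|\leq C$,
the map $b\mapsto g(z+tb)$ is $Ct\omega(z)$-Lipschitz and the map
$b\mapsto Y(z,b)$ is $Ct\eps\omega(z)$-Lipschitz. Since $h\leq\sigma$,
\eqref{eq:vhat} gives $\int|\hat v-v|\,\omega\,dz\leq C\eps^2$. With $\bar v$
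and $S$ as in Lemma~\ref{lem:expand}, we obtain
\begin{align*}
  \int g(z+t\hat v)\,dz&\leq1-ctS^2+Ct\eps^2,\\
  \int Y(z,\hat v)\,dz&\leq\int Y(z,\bar v)\,dz+Ct\eps(S+\eps^2).
\end{align*}
The vector $\bar v$ does not depend on $z$. The substitution
$e=\sigma(z+t\bar v)$ therefore gives $\int Y(z,\bar v)\,dz=\bbE[\exp(\xi)-1]$,
where
\begin{equation*}
  \xi:=\theta\big(R(\bar x,e)-R(\bar x-h\bar v,e)\big),\qquad
  e\sim\mathcal N(0,\sigma^2I).
\end{equation*}
Here $\bbE\xi=0$ and $|\xi|\leq Ct\eps$, so this integral is at most
$Ct^2\eps^2$. Altogether,
\begin{equation}\label{eq:balance}
  I\leq1-ctS^2+Ct\eps S+Ct\eps^2\leq1+Ct\eps^2,
\end{equation}
where the last step maximizes over $S$. The expansion term $-ctS^2$ thus
absorbs the loss term $Ct\eps S$. Since $h\leq t\eps^2$, \eqref{eq:moment} and
Markov's inequality show that $x(T)\in\bbX$ implies
\begin{equation*}
  \sum_{k=0}^{T-1}D_k\leq\frac{Ct\eps^2T+r}\theta
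  =C\eps Th+\frac\sigma\eps\,r
\end{equation*}
outside an event of probability at most $M\exp(-r)$. As $\sigma\leq\eps^2$,
this proves \eqref{eq:goal}.

\smallskip\noindent\emph{Step 4: the case $t>1$.}
Let $\lambda:=t\eps\leq c_0$ and $\theta:=\lambda/\sigma$. Each of
$t\sigma=h$, $th=t^2\sigma$, and $t\delta$ is at most $\lambda^2$. We treat the
two terms of $D_k$ separately.

Since $e(k)$ is independent of the past, repeated conditioning and
\eqref{eq:conc} give
\begin{equation}\label{eq:forward}
  \bbE\exp\Big(-\theta\sum_{k=0}^{T-1}R(x(k),e(k))\Big)\leq\exp(C\lambda^2T).
\end{equation}
For the other term, take $Z_k:=\exp(\theta R(x(k+1),e(k)))$. The function
$a(\zeta):=R(\bar x,\sigma\zeta)/\sigma$ is $C$-Lipschitz and has mean zero
under $g$. With $\Gamma(\zeta):=g(\zeta)\exp(\lambda a(\zeta))$, we have
$I=\int\Gamma(z+t\hat v(z))\,dz$. Put $\zeta:=z+tv(z)$ and
$d:=t(\hat v(z)-v(z))$. Then $\sigma|z|\leq\sigma|\zeta|+Ch$, so
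\eqref{eq:vhat} gives $|d|\leq C\lambda^2(1+|\zeta|)$. Hence
\begin{equation*}
  \Gamma(\zeta+d)\leq\Gamma(\zeta)\exp(|\zeta||d|+C\lambda|d|)
  \leq\Gamma(\zeta)\exp\big(C_1\lambda^2(1+|\zeta|^2)\big),
\end{equation*}
with $C_1$ independent of $c_0$. Fix $c_0$ so that also $8C_1c_0^2\leq1$.
Lemma~\ref{lem:expand}(a), the Cauchy--Schwarz inequality, and \eqref{eq:conc}
yield
\begin{equation*}
  I\leq\int g(\zeta)\exp\big(\lambda a(\zeta)
  +C_1\lambda^2(1+|\zeta|^2)\big)\,d\zeta\leq\exp(C\lambda^2).
\end{equation*}
We apply Markov's inequality to \eqref{eq:moment} and to \eqref{eq:forward}.
Outside an event of probability at most $(M+1)\exp(-r)$, $x(T)\in\bbX$ implies
\begin{equation*}
  \sum_{k=0}^{T-1}D_k\leq\frac{C\lambda^2T+2r}\theta
  =C\eps Th+\frac{2\sigma}{t\eps}\,r .
\end{equation*}
This proves \eqref{eq:goal} and completes the proof of (a).

\smallskip\noindent\emph{Step 5: the long-run average.}
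Let $x(0)$ be uniform on $\bbX$ and apply (a) with $r=Th$. The failure
probabilities are summable in $T$. By the Borel--Cantelli lemma,
\eqref{eq:finite} holds almost surely for all large $T$. Since $V^0$ is bounded
on $\bbX$, dividing by $Th$ gives \eqref{eq:average}. Fubini's theorem gives
the statement for almost every $x(0)$.
\end{proof}

\section{Designing terminal costs}\label{s:design}

We next obtain Assumption~\ref{as:dec} from conditions on the terminal cost.
The first condition below is the usual one with terminal region $\bbX$. The
second needs only local ingredients. It follows \citet{mcallister2024} in using
a Lyapunov function $V_s$ for the terminal region and a separate function $V_e$
for the economic cost. Fix a smooth nondecreasing function $\chi$ that equals
$0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, and define the terminal
residual
\begin{equation*}
  r_f(z):=\min_{u\in\bbU}\Big\{\frac{V_f(F(z,u))-V_f(z)}h
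  +\ell(z,u)-\ell_s\Big\}.
\end{equation*}

\begin{lem}[Sufficient terminal conditions]\label{lem:design}
In each of the following cases, Assumptions~\ref{as:reg} and~\ref{as:dec} hold
after $L$ is enlarged by an amount independent of $h$ and $N$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:reg} holds, $F(\bbX\times\bbU)\subseteq\bbX$,
$\nabla V_f$ is $L$-Lipschitz, and $r_f\leq0$ on $\bbX$.
\item[(b)] Assumption~\ref{as:reg} holds with a function $V_e$ in place of
$V_f$. The function $V_s$ is twice continuously differentiable, with first and
second derivatives bounded by $L$ on $\bbX_f:=\{V_s\leq\tau\}$, where
$\tau\geq1/L$. For each $z\in\bbX_f$, some $u\in\bbU$ satisfies
\begin{equation*}
  V_s(F(z,u))\leq V_s(z),\qquad
  V_e(F(z,u))\leq V_e(z)-h(\ell(z,u)-\ell_s).
\end{equation*}
Every $y$ with $|y|_{\bbX}\leq1/L$ can be steered into $\{V_s\leq\tau/2\}$ in
$N$ steps. The terminal cost is $V_f:=V_e+\mu\chi(V_s/\tau)$, where $\mu$ is a
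sufficiently large constant depending only on $L$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z$ be the terminal state of an optimal sequence from $y$ that begins with
$\kappa(y)$. Shifting this sequence and appending a minimizer for $r_f(z)$
gives
\begin{equation}\label{eq:shift}
  \frac{V^0(F(y,\kappa(y)))-V^0(y)}h+\ell(y,\kappa(y))-\ell_s\leq r_f(z).
\end{equation}
By Lemma~\ref{lem:reg}, the left-hand side is also at most $C(1+|y|_{\bbX})$.
It therefore suffices to prove $r_f(z)\leq C|y|_{\bbX}$ when
$|y|_{\bbX}\leq1/L$.

In case (a), apply the same inputs from a point of $\bbX$ nearest to $y$. The
resulting terminal state lies in $\bbX$ and is within
$(1+hL)^N|y|_{\bbX}\leq C|y|_{\bbX}$ of $z$. The gradient of
$V_f(F(\cdot,u))-V_f(\cdot)$ is bounded by $Ch$, so $r_f$ is $C$-Lipschitz.
Thus $r_f(z)\leq C|y|_{\bbX}$.

In case (b), any two predicted trajectories from $y$ remain within
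$2LNh\leq2L^2$ of each other. Their costs, without the penalty
$\mu\chi(V_s/\tau)$, therefore differ by at most a constant $C_0$. Let
$\mu:=C_0+1$. Some input sequence incurs no penalty, and every sequence that
ends outside $\bbX_f$ incurs the penalty $\mu$. Hence $z\in\bbX_f$. The two
decrease conditions and the monotonicity of $\chi$ give $r_f(z)\leq0$. The
penalty has bounded first and second derivatives, so $V_f$ is $C$-Lipschitz and
$C$-semiconcave.
\end{proof}

\begin{rem}[CSTR]
Consider the reactor of \citet{diehl2011} as used by \citet{mcallister2024},
\begin{equation*}
  \dot c_A=\tfrac u{10}(1+w-c_A)-0.4c_A,\qquad
  \dot c_B=-\tfrac u{10}c_B+0.4c_A,
\end{equation*}
with $u\in[0,10]$ and $|w|\leq0.2$, sampled exactly. The set
$\bbX=\{c_A,c_B\geq0,\ c_A+c_B\leq1.2\}$ is invariant. Let
$\ell=-2uc_B+u/2+\rho(u-4)^2$. For $u=u_s=4$, the dynamics are affine and
exponentially stable and the cost is affine. The total future value of
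$h(\ell-\ell_s)$ under this input is therefore an affine function of the state,
with a gradient that is bounded uniformly in $h$. Choosing it as $V_f$
satisfies Lemma~\ref{lem:design}(a), after the vector fields and the bilinear
cost term are cut off far from $\bbX$. Theorem~\ref{thm:robust} thus applies
for every $\rho>0$, with $C$ depending on $\rho$. It does not cover $\rho=0$.
\end{rem}

\section{Examples: limits of the guarantee}

We now show which features of Theorem~\ref{thm:robust} cannot be improved.
Throughout this section, $w=0$ and $\bbX$ is invariant under all inputs. We
measure robustness by a weaker requirement than \eqref{eq:finite}.

\begin{defn}[Uniform noise gain]
A number $\gamma\geq0$ is a uniform noise gain at level $\sigma$ for a family
of problems if there is a constant $K$ such that
\begin{equation*}
  \bbP\Big(\sum_{k=0}^{T-1}h\big(\ell(x(k),u(k))-\ell_s\big)
  >\gamma Th+K(1+r)\Big)\leq K\exp(-r)
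\end{equation*}
for every member of the family, all $T\geq1$, and all $r\geq0$. Here $x(0)$ is
uniform on $\bbX$ and $\bfe$ is as in Theorem~\ref{thm:robust}.
\end{defn}

By Theorem~\ref{thm:robust}, $C\sqrt\sigma$ is a uniform noise gain for all
such problems that satisfy Assumptions~\ref{as:reg}--\ref{as:convex} with given
dimensions and a given $L$.

\begin{thm}[Limits of inherent robustness]\label{thm:limits}
There is a number $L$ for which the following hold.
\begin{enumerate}
\item[(a)] There is a scalar problem that satisfies
Assumptions~\ref{as:reg}--\ref{as:convex} for all $h\leq1/2$ and $Nh\leq1$ and
has two properties. First, if $2h\leq\sigma\leq1$ and $|x(0)|\leq\sigma/2$,
some error sequence with $\norm{\bfe}\leq\sigma$ keeps
$\ell(x(k),u(k))\geq\ell_s+1/2$ for all $k$. Second, for Gaussian noise of any
fixed size and $x(0)=0$, the average cost over any fixed time interval exceeds
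$\ell_s+1/2$ with probability tending to one as $h\to0$.
\item[(b)] There is a planar problem with a cost that is affine in $u$ and that
satisfies Assumptions~\ref{as:reg} and~\ref{as:dec} for all small $h$. For
every small $\sigma$, each uniform noise gain of this family is at least $1/4$.
\item[(c)] For every small $\sigma$, there is a planar problem that satisfies
Assumptions~\ref{as:reg}--\ref{as:convex} for all small $h$, such that each
uniform noise gain of this family at level $\sigma$ is at least
\begin{equation*}
  \frac{\sqrt\sigma}{8+8\sqrt{\log(1/\sigma)}} .
\end{equation*}
\end{enumerate}
\end{thm}

The first property in (a) is the economic form of the known sensitivity of
discontinuous feedback \citep{ledyaev1999,tuna2007}. Part (b) shows that
Assumption~\ref{as:convex} cannot be weakened to convexity. Part (c) shows that
the exponent $1/2$ is optimal among finite-time bounds that depend only on $L$
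and the dimensions. The costs in (c) depend on $\sigma$.

For fixed $\sigma$ and $e\sim\mathcal N(0,\sigma^2I)$, define
\begin{equation*}
  f_\sigma(x):=\bbE f(x,\kappa(x+e),0),\qquad
  \ell_\sigma(x):=\bbE\,\ell(x,\kappa(x+e)).
\end{equation*}

\begin{lem}[Traps of the averaged system]\label{lem:trap}
Fix $\sigma$ and consider a family of problems with $h\to0$, a common set
$\bbX$, and a common $L$ in Assumption~\ref{as:reg}. Suppose that, for all
small $h$, a fixed set $A\subseteq\bbX$ is invariant for
$x^+=x+hf_\sigma(x)$ and that $\ell_\sigma\geq\ell_s+a$ on $A$. Then, for
$x(0)\in A$ and $\tilde a<a$, the average cost of \eqref{eq:cl} over any fixed
time interval exceeds $\ell_s+\tilde a$ with probability tending to one as
$h\to0$. If $\vol(A)>0$, every uniform noise gain is at least $a$.
\end{lem}

\begin{proof}
Differentiating the Gaussian density shows that $f_\sigma$ and $\ell_\sigma$
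are $C/\sigma$-Lipschitz, uniformly in $h$. The partial sums of
$h(f(x(k),u(k),0)-f_\sigma(x(k)))$ and of
$h(\ell(x(k),u(k))-\ell_\sigma(x(k)))$ are martingales with increments bounded
by $Ch$. Fix a duration $\Theta$ and let $T=\lceil\Theta/h\rceil$. By Doob's
inequality, their maxima up to $T$ tend to zero in probability as $h\to0$.
Gronwall's inequality then shows that the state and accumulated cost approach
those of the averaged system. This proves the first claim.

Suppose $\gamma<a$ is a uniform noise gain, and take $r=\sqrt\Theta$. For large
$\Theta$, letting $h\to0$ and using the first claim gives
$\vol(A)/\vol(\bbX)\leq K\exp(-\sqrt\Theta)$. This is impossible as
$\Theta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
In each example, we multiply the drift $-x$ and all quadratic functions of the
state by an even smooth cutoff. It equals one on a large ball that contains all
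predictions from points with $|y|_{\bbX}\leq1$. Assumption~\ref{as:reg} then
holds. By \eqref{eq:shift} and the observation after it,
Assumption~\ref{as:dec} follows if $r_f\leq0$ at the terminal states of these
predictions.

\smallskip\noindent\emph{(a) Worst-case errors.}
Let $\bbX=\bbU=[-1,1]$ and
\begin{equation*}
  f=-x+u,\qquad\ell=\tfrac14u^2-x^2,\qquad V_f=-2|x|,\qquad(x_s,u_s)=(1,1),
\end{equation*}
so that $\ell_s=-3/4$. Choosing $u=1$ for $z\geq0$ and $u=-1$ otherwise gives
$r_f(z)\leq-(1-|z|)^2\leq0$.

Let $y\in(0,1]$. An input sequence with a negative entry is strictly improved
by taking absolute values. On $[0,1]^N$, each partial derivative of the
objective is at most $h(\frac12-2(1-h)^{N-1})$, which is negative because
$(1-h)^{N-1}\geq\exp(-1)$. Thus $\kappa(y)=1$. By symmetry, we can choose
$\kappa$ to be odd away from the origin.

The error $e(k)=-2x(k)$ gives $u(k)=-\sgn x(k)$ whenever $x(k)\neq0$. Hence
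$|x(k)|\leq\max\{|x(0)|,h\}\leq\sigma/2$ and $\ell\geq-1/4$ for all $k$. For
Gaussian noise, $f_\sigma(0)=0$ and $\ell_\sigma(0)\geq0$, so
Lemma~\ref{lem:trap} applies with $A=\{0\}$ and $a=3/4$.

\smallskip\noindent\emph{(b) A cost that is affine in the input.}
Let $\bbU$ be the probability simplex in $\bbR^4$ and set
\begin{gather*}
  B=\begin{bmatrix}3&1&-3&-1\\10&4&-10&-4\end{bmatrix},\qquad
  f=-x+Bu,\qquad\bbX=B\bbU,\qquad N=1,\\
  \ell=3u_1+u_2+3u_3+u_4-\beta|x|^2,\qquad
  V_f=-|x_1|+\tfrac12(3x_1-x_2)^2+\tfrac12x_2^2 .
\end{gather*}
The set $\bbX$ is an invariant parallelogram with the origin in its interior.
Use the first vertex of $\bbU$ if $z_1\geq0$ and the third otherwise. The input
cost then cancels the leading term in the change of $-|z_1|$, which gives
$r_f(z)\leq C_2(|z|+h)-\beta|z|^2-\ell_s$ with $C_2$ independent of $\beta$.
For a fixed large $\beta$ and all small $h$, we thus have $r_f\leq0$ with
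$\ell_s=1/2$. A steady state with this cost exists by continuity, since the
steady-state cost is $1$ at $u=(0,\frac12,0,\frac12)'$ and $1-17\beta$ at the
second vertex.

Let $y$ lie in a small fixed ball around the origin, with $y_1y_2\neq0$. After
subtracting a constant and dividing by $h$, the objective converges uniformly
on $\bbU$ to $3u_1+u_2+3u_3+u_4+\nabla V_f(y)'Bu$ as $h\to0$. If $y_1>0$, only
the first two vertices can be optimal, and the first costs $6y_2$ more than the
second. The case $y_1<0$ is symmetric. Therefore,
\begin{equation*}
  B\kappa(y)\ \to\ J\begin{bmatrix}\sgn y_1\\\sgn y_2\end{bmatrix},\qquad
  J:=\begin{bmatrix}2&-1\\7&-3\end{bmatrix}.
\end{equation*}
Averaging over the noise gives, for $|\xi|\leq1$,
\begin{equation*}
  f_\sigma(\sigma\xi)=\sqrt{2/\pi}\,J\xi+O(|\xi|^3)+o(1),
\end{equation*}
where $o(1)$ tends to zero uniformly in $\xi$ when first $h\to0$ and then
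$\sigma\to0$.

The matrix $J$ has trace $-1$ and determinant $1$. Hence $J'P+PJ=-I$ for some
$P\succ0$. Choose a sufficiently small ellipse $E=\{\xi'P\xi\leq c_1\}$. For
small $\sigma$ and then small $h$, the quantity $\xi'Pf_\sigma(\sigma\xi)$ is
negative and bounded away from zero on $E\setminus\frac12E$. The averaged
system takes steps of size $O(h/\sigma)$ in $\xi$. Thus $A:=\sigma E$ is
invariant for small $h$. The input cost is at least $1$ on $\bbU$, so
$\ell_\sigma\geq1-O(\sigma^2)\geq\ell_s+1/4$ on $A$. Now apply
Lemma~\ref{lem:trap}.

\smallskip\noindent\emph{(c) The exponent.}
Let $s:=\sqrt\sigma$ and $\alpha:=1/(2+2\sqrt{\log(1/\sigma)})$, with $\sigma$
small enough that $s\leq\alpha$. Let $\bbU=[0,1]^2$, $\bbX=[-1,1]^2$, $N=1$,
$(x_s,u_s)=(0,0)$, and
\begin{gather*}
  f=-x+(0,\ u_1-u_2)',\qquad\ell=\alpha(u_1+u_2)+\tfrac12|u|^2-3|x|,\\
  V_f=-|x_1+\alpha x_2|-\max\{|x_1+sx_2|-\sigma,\,0\}.
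\end{gather*}
The terminal cost is concave and $3$-Lipschitz, so $u=0$ gives $r_f\leq0$. All
three assumptions hold with $L$ independent of $\sigma$ and $h$.

As $h\to0$, for almost every $y$ in the region where the cutoff equals one,
\begin{equation*}
  \kappa(y)\to\big(\max\{-\partial_2V_f(y)-\alpha,0\},\
  \max\{\partial_2V_f(y)-\alpha,0\}\big)'.
\end{equation*}
Suppose $|y_2|<\sigma/\alpha$. If $|y_1+sy_2|>\sigma$, then $y_1+\alpha y_2$
has the same sign as $y_1+sy_2$. The limit is therefore $(s,0)'$ if
$y_1+sy_2>\sigma$, is $(0,s)'$ if $y_1+sy_2<-\sigma$, and is zero if
$|y_1+sy_2|<\sigma$.

Let $A:=\{|x_1|\leq\sigma^2,\ |x_2|\leq2\sigma\}$, and take $x\in A$ and
$y=x+e$. The choice of $\alpha$ gives
$\bbP(|y_2|\geq\sigma/\alpha)\leq2\sigma^2$. The probability of reaching the
cutoff is also $O(\sigma^2)$. Define $\pi_\pm:=\bbP(\pm(y_1+sy_2)>\sigma)$. For
small $h$, uniformly on $A$,
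\begin{equation*}
  \bbE u_1=s\pi_++O(\sigma^2),\qquad\bbE u_2=s\pi_-+O(\sigma^2).
\end{equation*}
The variable $y_1+sy_2$ is normal with mean $x_1+sx_2$ and variance
$\sigma^2(1+s^2)$. Hence $|\pi_+-\pi_-|\leq0.8|x_1+sx_2|/\sigma$. Since
$s^2=\sigma$, the averaged system satisfies
\begin{equation*}
  x_1^+=(1-h)x_1,\qquad|x_2^+|\leq(1-0.2h)|x_2|+hO(\sigma^{3/2}),
\end{equation*}
so $A$ is invariant for small $\sigma$. Moreover, as $\sigma\to0$, the sum
$\pi_++\pi_-$ converges uniformly on $A$ to the probability that a standard
normal variable exceeds one in magnitude, which is larger than $0.3$. For small
$\sigma$, we therefore have
$\ell_\sigma\geq0.3\alpha s-O(\sigma)\geq\alpha s/4$ on $A$. Since $\ell_s=0$,
Lemma~\ref{lem:trap} gives the claim.
\end{proof}

\section{Future extensions}

The upper and lower bounds on the noise gain differ by a factor of order
$\sqrt{\log(1/\sigma)}$, and we do not know whether the square root in $\delta$
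is necessary. The proof also relies on independent measurement errors and on
the first-order conditions at a global optimum. Correlated errors from a state
estimator and suboptimal solvers are therefore natural next cases. Finally,
Theorem~\ref{thm:limits}(b) rules out a general result for costs that are
affine in the input. Such costs are common in process control, and it would be
useful to know which additional structure restores the guarantee for them.

\end{document}
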